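# Error Terms in the Curvature Formula for Interior-point Algorithms

Claude

*Autonomous unpublished manuscript*

## — Uniform Bounds on General Cones and the Second Coefficient —

**Abstract**

Ohara and Tsuchiya proved that their predictor-corrector algorithm, run in a neighborhood of width $\beta$, takes $I/\sqrt\beta+o(1)/\sqrt\beta$ iterations, where $I$ is an integral of the embedding curvature along the central trajectory. Their error term has no rate and depends on the instance. For $p$-normal barriers satisfying an analyticity condition with constant $\alpha$, we replace it by
$$O\big(\alpha^{3/2}(1+\log p)^3\log^2(1/\beta)\,(1+T+I)\big).$$
Here $T$ is the logarithm of the ratio of the final and initial path parameters, $\beta\le 1/4$ is arbitrary, and the implied constant is absolute. Predictor segments are required to stay in the neighborhood. Every proper cone has a barrier of this kind. Moreover, $\alpha$ is bounded for all products of hyperbolicity cones, exponential cones and cones of bounded dimension, with suitable barriers. For an arbitrary smooth normal barrier, exact line search and nonvanishing curvature, we compute the constant term of the iteration count as $\beta\to0$. Finally, for linear programs with $n$ variables, we show that the total primal-dual curvature integral exceeds the total primal one by a factor of at most $O(n^{1/4}\log n)$, and that the exponent $1/4$ is optimal.

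**Key words:** interior-point methods, information geometry, embedding curvature, iteration-complexity, nonsymmetric cones, linear programming

## 1 Introduction

### 1.1 Setting and background

Let $\Omega$ be a proper open convex cone in a finite-dimensional space $\mathbf E$, let $\Omega^*\subset\mathbf E^*$ be its open dual cone, and let $\mathbf L\subset\mathbf E^*$ be a subspace. We study the pair
$$\min\{\langle c,x\rangle : x\in(d+\mathbf L^\perp)\cap\mathrm{cl}\,\Omega\},\qquad \min\{\langle s,d\rangle : s\in(c+\mathbf L)\cap\mathrm{cl}\,\Omega^*\},$$
and assume that both problems are strictly feasible. Let $F$ be a $C^\infty$ $p$-normal barrier on $\Omega^*$, that is, a $p$-logarithmically homogeneous self-concordant barrier. Its conjugate serves as the primal barrier. In dual coordinates, the primal central trajectory is
$$s(t)=\arg\min\{\langle s,d\rangle+F(s): s\in(tc+\mathbf L)\cap\Omega^*\},\qquad t>0.$$
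Write $\|h\|_s=F''(s)[h,h]^{1/2}$ and $\|h\|_t=\|h\|_{s(t)}$. For an interval $U$, put
$$\kappa(t)=\|\ddot s(t)\|_t,\qquad I(U)=\int_U\sqrt{\kappa(t)/2}\;dt .$$
For the interval $[t_1,t_2]$ to be traversed, where $0<t_1<t_2$, we abbreviate
$$I=I([t_1,t_2]),\qquad T=\log(t_2/t_1),\qquad \Lambda=1+\log p.$$

**[Curvature integrals for primal-dual algorithms]**

Sonnevend, Stoer and Zhao [14] introduced a curvature integral, denoted here by $I_{PD}$, to measure the work of primal-dual path-following in linear programming. Iteration bounds in terms of it were proved by Zhao and Stoer [16], Zhao [15], and, for linear complementarity problems, Zhao and Zhu [17]. Monteiro and Tsuchiya [8] showed that it gives the leading term of the Mizuno-Todd-Ye iteration count as the neighborhood shrinks. They also bounded the integral over the whole trajectory in terms of the constraint matrix. Kakihara, Ohara and Tsuchiya [5, 6] extended the asymptotic formula and its geometric interpretation to symmetric cones.

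**[The information geometric formula]**

The work closest to ours is that of Ohara and Tsuchiya [12], which applies to all cones. They identified $\ddot s$ with the embedding curvature $H^*_{\mathcal P}(\dot\gamma,\dot\gamma)$ of the primal feasible region [12, Lemma 5.4]. For the number $K$ of iterations of their algorithm with exact line search, they proved [12, Theorem 5.1]
$$K=\frac{I}{\sqrt\beta}+\frac{o(1)}{\sqrt\beta}\qquad(\beta\to0),\tag{1}$$
assuming that the step sizes tend to zero. The constants in their proof come from compactness, so (1) gives no information at any particular $\beta$. They asked for further terms of the expansion [12, Section 7]. For linear programs they also proved $I\le I_{PD}$, without quantifying the gap.

**[Long-step and analytic estimates]**

We borrow two ideas. Control of the Hessian on the order ball of the cone, rather than on the Dikin ellipsoid, goes back to Nesterov and Todd [11] and Güler [3]. The use of analyticity of the central trajectory goes back to Sonnevend and Stoer [13, 14]. We also use classical tools: Crofton's formula, the two-constants theorem and a Riccati comparison.

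### 1.2 Outline and main results

Section 2 describes the algorithm, whose predictor segments are required to stay in the neighborhood. It also defines *$\alpha$-analytic* barriers. Hyperbolic barriers, including those of linear, second-order cone and semidefinite programming, have $\alpha=12$. The standard barrier of the exponential cone has $\alpha=O(1)$, and the universal barrier of any $k$-dimensional cone has $\alpha=O(k)$. For a product, $\alpha$ is the maximum over the factors.

Sections 3 and 4 prove the main result, Theorem 4.1. For an $\alpha$-analytic barrier, exact line search and every $\beta\le1/4$, it gives
$$\Big|K-\frac I{\sqrt\beta}\Big|\le C\alpha^{3/2}\Lambda^3\log^2(1/\beta)\,(1+T+I)\tag{2}$$
with an absolute constant $C$. There is a corresponding bound for inexact line search. The curvature may vanish, and the step sizes need not be small. When $\alpha$ is bounded and $I\ge1+T$, an inverse polylogarithmic width in $p$ therefore suffices to make $I/\sqrt\beta$ accurate to any fixed relative error.

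Section 5 treats a fixed instance with an arbitrary smooth normal barrier. With exact line search, the error in (1) is $O(\beta^{-\varepsilon})$ for every $\varepsilon>0$. If in addition $\kappa>0$ on $[t_1,t_2]$, then
$$K=\Big\lceil\frac I{\sqrt\beta}+\frac16\int_{t_1}^{t_2}\frac{F'''(s)[\dot s,\ddot s,\ddot s]}{\kappa^2}\,dt-\frac1{12}\log\frac{\kappa(t_2)}{\kappa(t_1)}+O(\sqrt\beta)\Big\rceil .\tag{3}$$
This identifies every term of the expansion proposed in [12] that does not tend to zero. We also show that (1) is not uniform over all smooth normal barriers, and that one factor $\log(1/\beta)$ in (2) is necessary.

Section 6 concerns linear programming. Over the whole trajectory we prove $I_{PD}\le Cn^{1/4}\Lambda I$, and we give examples with $I_{PD}\ge n^{1/4}I/C$.

Throughout, $C$ denotes an absolute constant whose value may change. Constants implied by $O(\cdot)$ and $\asymp$ are also absolute, except in (3), Theorem 5.1 and its proof, where they depend on the instance.

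## 2 Self-concordant Barriers and the Path-following Algorithm

**[Basic estimates]**

The following facts are standard [9, 10]. We have $\|s\|_s=\sqrt p$ and
$$|F'''(s)[h,k,l]|\le2\|h\|_s\|k\|_s\|l\|_s .\tag{4}$$
If $\|h\|_s=r<1$, then $s+h\in\Omega^*$, and $\|k\|_{s+h}/\|k\|_s$ lies between $1-r$ and $(1-r)^{-1}$.

For $\sigma\in(tc+\mathbf L)\cap\Omega^*$, the Newton decrement $\lambda(\sigma)$ is the norm of $(d+F'(\sigma))|_{\mathbf L}$, dual to $\|\cdot\|_\sigma$. If $\lambda=\lambda(\sigma)<1$, then [9, Theorem 4.1.13]
$$\frac{\lambda}{1+\lambda}\le\|\sigma-s(t)\|_\sigma\le\frac{\lambda}{1-\lambda}.$$
Hence, for $\lambda\le1/4$,
$$\|\sigma-s(t)\|_t\le2\lambda,\qquad \|\sigma-s(t)\|_t=\lambda(1+O(\lambda)).\tag{5}$$
In this range, one Newton step reduces the decrement to at most $16\lambda^2/9$.

Let $V(\sigma)$ be the element of $c+\mathbf L$ of least $\|\cdot\|_\sigma$-norm. Differentiating the optimality condition gives $\dot s=V(s)$. Since $s(t)/t\in c+\mathbf L$, we have
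$$\|\dot s(t)\|_t\le\sqrt p/t.\tag{6}$$

**[The algorithm]**

Fix $0<\beta\le1/4$ and $0\le\eta\le1/2$. The algorithm of [12, Section 4.2] starts at $t=t_1$ from a point $\sigma\in t_1c+\mathbf L$ with $\lambda(\sigma)\le16\beta^2/9$. It repeats the following two steps.

1. (Predictor) Move along $\sigma+xV(\sigma)$, $0\le x\le\Delta$, keeping $\lambda\le\beta$ on the segment. Stop at a point with $\lambda\in[(1-\eta)\beta,\beta]$, or when $t+\Delta=t_2$. Set $t:=t+\Delta$.
2. (Corrector) Take one Newton step toward $s(t)$.

Let $K$ be the number of iterations until $t=t_2$. Exact line search means $\eta=0$. We call the parameter interval $[t,t+\Delta]$ a *step*. The version in [12] tests only the endpoint of the segment, and its analysis assumes that the steps shrink with $\beta$. We replace that assumption by the requirement that the segment stay in the neighborhood.

**[Analytic barriers]**

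Extend $\|\cdot\|_s$ to a Hermitian norm on the complexification of $\mathbf E^*$, and define the order norm
$$|h|_s=\sup_{x\in\Omega}\frac{|\langle h,x\rangle|}{\langle s,x\rangle}.$$
The Dikin ellipsoid lies in the cone, so $|h|_s\le\|h\|_s$. Also, $|h|_\sigma\le2|h|_s$ for real $\sigma$ with $|\sigma-s|_s\le1/2$.

**Definition 2.1** *Let $\alpha\ge1$. The barrier $F$ is $\alpha$-analytic if, for every $s\in\Omega^*$, the function $h\mapsto F(s+h)$ extends holomorphically to $\{|h|_s<1/\alpha\}$ and satisfies there*
$$\big|(F''(s+h)-F''(s))[k,l]\big|\le\tfrac12\|k\|_s\|l\|_s\quad\text{for all complex }k,l.$$

For such a barrier, Cauchy's estimate gives
$$|F'''(s)[h,k,l]|\le\tfrac\alpha2|h|_s\|k\|_s\|l\|_s.\tag{7}$$
The next proposition is proved in the Appendix.

**Proposition 2.2**

1. *If $P$ is a hyperbolic polynomial, positive on its hyperbolicity cone, then $-\log P$ is $12$-analytic.*
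2. *For any proper cone of dimension $k$, the universal barrier $\log\int_\Omega \exp(-\langle s,x\rangle)\,dx$ is $Ck$-analytic.*
3. *The barrier $-\log(y\log(z/y)-x)-\log y-\log z$ of the exponential cone is $C$-analytic.*
4. *A direct sum of $\alpha$-analytic barriers is $\alpha$-analytic.*

## 3 Main Idea: Counting Steps on Cells

Because $\kappa$ may vanish, its relative variation cannot be bounded pointwise. We bound it in total, on intervals where $\ddot s$ is close to a polynomial.

A closed interval $J$ of length $\ell$ is a *cell of degree* $D\ge1$ if there is an $\mathbf E^*$-valued polynomial $q$ of degree at most $D$ such that, for all $t\in J$:

- (C1) $|F'''(\sigma)[\dot s(t),h,k]|\le\ell^{-1}\|h\|_\sigma\|k\|_\sigma$ for all $h,k$, whenever $\|\sigma-s(t)\|_t\le1/2$;
- (C2) $\ell^2\kappa(t)\le1$;
- (C3) $\ell^2\|\ddot s(t)-q(t)\|_t\le\beta^2$.

A closed subinterval of a cell is again a cell. This section does not use analyticity.

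**Proposition 3.1** *If $[t_1,t_2]$ can be divided into $M$ cells of degree $D$, then*
$$\frac I{\sqrt\beta}-E\le K\le\frac I{\sqrt{(1-\eta)\beta}}+E\tag{8}$$
*with $E=CMD\log(1/\beta)$.*

We derive this from the following lemma.

**Lemma 3.2** *A cell $J$ of degree $D$ and length $\ell$ carries a measure $m$ with $m(J)\le CD\log(1/\beta)$ and the following properties.*

1. *If an interval $U\subset J$ lies in a single step, then $I(U)\le C\sqrt\beta\,(1+m(U))$.*
2. *If $U\subset J$ is a step that ends with decrement $\beta'\in[\beta/2,\beta]$, then $|U|\ge\beta\ell/C$ and $|I(U)/\sqrt{\beta'}-1|\le Cm(U)$.*

*Proof.* Rescaling $t$ and $c$ changes neither $I$ nor the iterates, so assume $\ell=1$. By (C1), $|\frac{d}{dt}\log\|h\|_t|\le1/2$ on $J$. Fix one of these equivalent norms and call it $\|\cdot\|$. Put $\hat q=(q,\beta)$, with $\|\hat q\|^2=\|q\|^2+\beta^2$, and define
$$m(U)=\int_U\Big(1+\frac{\|\dot q\|}{\|\hat q\|}\Big)dt .$$

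*Total mass.* The ratio $\|\dot q\|/\|\hat q\|$ is at most $|\frac d{dt}\log\|\hat q\||$ plus the speed of the spherical curve $\hat q/\|\hat q\|$. The polynomial $\|\hat q\|^2$ has at most $2D$ intervals of monotonicity, and its values on $J$ lie in $[\beta^2,C]$. So the first term integrates to at most $CD\log(1/\beta)$. The spherical curve meets almost every hyperplane through the origin at most $D$ times. By Crofton's formula, its length is at most $\pi D$. This bounds $m(J)$.

For $t,t'\in U$, Gronwall's inequality gives $\|q(t')-q(t)\|\le(\exp m(U)-1)\|\hat q(t)\|$. Thus, if $m(U)\le1$,
$$\|\ddot s(t')-\ddot s(t)\|\le Cm(U)(\kappa(t)+\beta)+C\beta^2.\tag{9}$$

*Property 1.* Cut $U$ into at most $C(1+m(U))$ intervals, each of measure below a small absolute constant. Let $[t-x,t+x]$ be one of them. By (5), $s$ is within $C\beta$ of an affine function there. With (9), we obtain
$$C\beta\ge\|s(t+x)-2s(t)+s(t-x)\|_t=\Big\|\int_{-x}^x(x-|y|)\,\ddot s(t+y)\,dy\Big\|_t\ge x^2\Big(\frac{\kappa(t)}2-C\beta\Big).$$
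By (9) again, $x^2\kappa\le C\beta$ on the whole interval. The interval therefore contributes at most $C\sqrt\beta$ to $I(U)$.

*Property 2.* We first show that, for $t\in J$ and $\|\sigma-s(t)\|_t\le1/2$,
$$\|V(\sigma)-\dot s(t)\|\le C\|\sigma-s(t)\|.\tag{10}$$
The vector $k=V(\sigma)-\dot s(t)$ lies in $\mathbf L$, so $F''(\sigma)[V(\sigma),k]=0=F''(s(t))[\dot s(t),k]$. Hence
$$\|k\|_\sigma^2=(F''(s(t))-F''(\sigma))[\dot s(t),k].$$
Integrating (C1) from $s(t)$ to $\sigma$ gives (10).

Now let $U=[t,t+\Delta]$, and let $\sigma(x)=\sigma+xV$, with $V=V(\sigma)$, be the predictor segment. By (5), (10) and (C2), both $V-\dot s(t+x)$ and $V-V(\sigma(x))$ have norm at most $C$. The first bound, with (C1) and (4), shows that $\|\cdot\|_{\sigma(x)}$ changes at a bounded logarithmic rate. The second bounds
$$\frac d{dx}F'(\sigma(x))|_{\mathbf L}=F''(\sigma(x))[V-V(\sigma(x)),\cdot\,]|_{\mathbf L}.$$
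Therefore $\lambda(\sigma(x))$ is $C$-Lipschitz in $x$. It rises from at most $4\beta/9$ to at least $\beta/2$. Writing $\mu=m(U)$, we conclude that $\mu\ge\Delta\ge\beta/C$.

If $\mu$ exceeds a small absolute constant, the remaining assertion follows from Property 1. Otherwise, use $\sigma=s(t)+O(\beta^2)$ and $V=\dot s(t)+O(\beta^2)$. Taylor's formula and (9) give
$$s(t+\Delta)-\sigma(\Delta)=\tfrac12\Delta^2\ddot s(t)+O\big(\mu(\Delta^2\kappa(t)+\beta)\big).$$
By (5), the left side has $\|\cdot\|_t$-norm $\beta'(1+O(\mu))$. Hence $\Delta^2\kappa(t)/2=\beta'(1+O(\mu))$. In particular $\beta\le C\kappa(t)$, so (9) gives $\kappa=\kappa(t)(1+O(\mu))$ on $U$. Thus $I(U)=\sqrt{\beta'}(1+O(\mu))$. ∎

*Proof of Proposition 3.1.* The lower bound on $|U|$ shows that $K$ is finite. Call a step exceptional if it is the last one or does not lie in a single cell. There are at most $M$ exceptional steps, and the cell boundaries cut them into at most $2M$ pieces. By Property 1, they contribute at most $CMD\log(1/\beta)$ to $I/\sqrt\beta$. Every other step $U$ satisfies, by Property 2,
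$$\frac{I(U)}{\sqrt\beta}-Cm(U)\le1\le\frac{I(U)}{\sqrt{(1-\eta)\beta}}+Cm(U).$$
Summing over these steps proves (8). ∎

## 4 Curvature Integral and Iteration-Complexity in a Fixed Neighborhood

We now state the main theorem.

**Theorem 4.1** *Let $F$ be an $\alpha$-analytic $p$-normal barrier. For every $0<\beta\le1/4$ and $0\le\eta\le1/2$, every run of the algorithm of Section 2 satisfies*
$$\frac I{\sqrt\beta}-E\le K\le\frac I{\sqrt{(1-\eta)\beta}}+E,\qquad E=C\alpha^{3/2}\Lambda^3\log^2(1/\beta)\,(1+T+I).$$

The theorem follows from Proposition 3.1 and Lemma 4.4 below. Using (6) alone would require about $\alpha\sqrt p\,T$ cells. To remove the factor $\sqrt p$, we show that a nearly straight part of the trajectory continues far into the complex plane.

For fixed $t$, write $s=s(t)$ and $\dot s=\dot s(t)$. For $|h|_s<1/\alpha$, let $\Phi(h)\in\mathbf L\otimes\mathbf C$ be the vector that represents $(F'(s+h)-F'(s))|_{\mathbf L}$ with respect to the form $F''(s)$. By Definition 2.1, $\Phi$ is $3/2$-Lipschitz in $\|\cdot\|_t$. Put
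$$r_t(z)=\Phi(z\dot s),\qquad \xi_t(z)=s(t+z)-s-z\dot s .$$

**Lemma 4.2** *Suppose that $0<R\le t$, that $R|\dot s|_s\le1/(4\alpha)$, and that $\|r_t(z)\|_t\le\varepsilon\le1/(8\alpha)$ for $|z|\le R$. Then $\kappa(t)\le4\varepsilon/R^2$, and $[t,t+R/10]$ is a cell of degree $O(\log(1/\beta))$.*

*Proof.* Consider the map $\xi\mapsto\xi-\Phi(z\dot s+\xi)$ on the ball $\|\xi\|_t\le2\varepsilon$ of $\mathbf L\otimes\mathbf C$. By Definition 2.1 it is $1/2$-Lipschitz, and it sends $0$ to $-r_t(z)$. It therefore maps the ball into itself. Its fixed point is holomorphic in $z$, being a uniform limit of holomorphic iterates.

For real $z$, the fixed point $\xi$ is real, and $s+z\dot s+\xi$ satisfies the optimality condition for $s(t+z)$. So $\xi_t$ extends holomorphically to $|z|<R$, with $\|\xi_t\|_t\le2\varepsilon$.

Cauchy's estimates give $\kappa(t)=\|\xi_t''(0)\|_t\le4\varepsilon/R^2$. For $|z|\le R/2$, they also give
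$$|\dot s(t+z)|_s\le\frac3{4\alpha R},\qquad\|\ddot s(t+z)\|_t\le\frac2{R^2}.$$
Since $|s(t+z)-s|_s\le1/(2\alpha)$, the first bound and (7) imply (C1), and the second implies (C2). On $|z|\le R/10$, the Taylor polynomial of $\ddot s$ of degree $D$ has error at most $C5^{-D}/R^2$. This gives (C3). ∎

For $J=[a,b]\subset(0,\infty)$, define
$$\delta(t)=\min\{t-a,b-t\},\qquad G(J)=\int_J\delta(t)\kappa(t)\,dt .$$
The quantity $G(J)$ is continuous in the endpoints and monotone under inclusion.

**Lemma 4.3** *There is an absolute constant $\varepsilon_0\in(0,1)$ with the following properties. Suppose that $G(J)\le\gamma$, where $0<\gamma\le\varepsilon_0$. For $t$ in the interior of $J$, put $R(t)=\delta(t)/(16\alpha)$.*

1. *We have $\delta(t)|\dot s(t)|_{s(t)}\le2$.*
2. *The following bound holds with $B=\sqrt p$:*
$$\alpha\|r_t(z)\|_t\le B\quad\text{for all such }t\text{ and all }|z|\le R(t).\tag{11}$$
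3. *Let $B\ge0$ be any number satisfying (11), and put $H=\log(2+B/\gamma)$. Then a cell of degree $O(\log(1/\beta))$ and length $\delta(t)/(C\alpha H)$ starts at $t$. Moreover,*
$$G(J)\le C\sqrt{\alpha\gamma}\,H\,I(J).\tag{12}$$

*Proof.* (1) For $x\in\Omega$, put $f=\langle s(\cdot),x\rangle$, $y=\dot f/f$ and $Y=\delta y$. Since $|\ddot f|\le\kappa f$, we have $\dot y\le\kappa-y^2$. Therefore, almost everywhere,
$$\dot Y\le\delta\kappa+|y|(1-|Y|).$$
So $\dot Y\le\delta\kappa$ wherever $|Y|\ge1$. Also, $Y$ vanishes at both ends of $J$.

If $Y(t)>1$, integrate from the last earlier point where $Y=1$. If $Y(t)<-1$, integrate up to the first later point where $Y=-1$. In both cases $|Y(t)|\le1+G(J)\le2$. Now take the supremum over $x$.

(2) By part 1, $R(t)|\dot s|_s\le1/(8\alpha)$, so $r_t$ is defined on the disc. There $\|r_t\|_t\le\frac32R(t)\|\dot s\|_t$. Apply (6) and $\delta(t)\le t$.

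(3) Write $R=R(t)$. On $[t-R,t+R]$ we have $\delta\ge\delta(t)/2$. By part 1 and (7), the local norms on this interval agree up to an absolute factor. For real $|z|\le R$, Taylor's formula gives
$$\|\xi_t(z)\|_t\le CR\int_{t-R}^{t+R}\kappa\le C\gamma/\alpha.$$
For small $\varepsilon_0$, this is at most $1/(4\alpha)$. Since $\Phi(z\dot s+\xi_t(z))=0$, we obtain $\alpha\|r_t(z)\|_t\le C\gamma$ on the real diameter.

The function $\log(\alpha\|r_t\|_t)$ is subharmonic on each half-disc, and (11) bounds it on the semicircle. Seen from $z$, the semicircle has harmonic measure at most $C|z|/R$. The two-constants theorem therefore gives
$$\alpha\|r_t(z)\|_t\le C\gamma\qquad\text{for }|z|\le R/(2H).$$
For small $\varepsilon_0$, Lemma 4.2 applies on this smaller disc with $\varepsilon=C\gamma/\alpha$. It provides the cell, together with the estimate
$$\delta(t)\sqrt{\kappa(t)}\le C\sqrt{\alpha\gamma}\,H.$$
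Multiplying by $\sqrt{\kappa(t)}$ and integrating proves (12). ∎

Taking $\gamma=\varepsilon_0$ and $B=\sqrt p$, and shrinking $J$ if necessary, we obtain
$$G(J)\ge\varepsilon_0\quad\Longrightarrow\quad I(J)\ge\frac1{C\sqrt\alpha\,\Lambda}.\tag{13}$$

**Lemma 4.4** *The interval $[t_1,t_2]$ can be divided into at most $C\alpha^{3/2}\Lambda^3(1+T+I)$ cells of degree $O(\log(1/\beta))$, each contained in an interval of the form $[t,2t]$.*

*Proof.* Proceeding from left to right, divide $[t_1,t_2]$ into $N$ intervals with $G=\varepsilon_0$, except that the last may have smaller $G$. By (13), $N\le1+C\sqrt\alpha\Lambda I$.

Let $J=[a,b]$ be one of these intervals. By (6), Lemma 4.2 applies at every $t$ with $R=t/(12\alpha\sqrt p)$. Together with Lemma 4.3, this shows that every $t\in J$ starts a cell of length
$$\ell(t)=\frac1{C\alpha\Lambda}\max\Big\{\delta(t),\frac a{\sqrt p}\Big\}\le t.$$
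We may assume that $\ell$ is $1/2$-Lipschitz. Laying such cells end to end, and truncating the last, divides $J$ into at most
$$1+2\int_J\frac{dt}{\ell(t)}\le C\alpha\Lambda\Big(\Lambda+\log\frac ba\Big)$$
cells. The total over all $J$ is at most $C\alpha\Lambda(\Lambda N+T)$. ∎

This completes the proof of Theorem 4.1.

## 5 Arbitrary Smooth Barriers and the Second Coefficient

Where $\kappa>0$, define
$$\Gamma=F'''(s)[\dot s,\ddot s,\ddot s]/\kappa^2.$$
Up to sign, this is the cubic tensor of the dually flat structure, evaluated once on the tangent and twice on the unit curvature vector.

**Theorem 5.1** *Fix an instance, a $C^\infty$ normal barrier and an interval $[t_1,t_2]$. The algorithm of Section 2 satisfies the following as $\beta\to0$.*

1. *For every $\varepsilon>0$, (8) holds with $E=O(\beta^{-\varepsilon})$.*
2. *If $\eta=0$ and $\kappa>0$ on $[t_1,t_2]$, then (3) holds.*
3. *Suppose that $\eta=0$ and that all zeros of $\ddot s$ in $[t_1,t_2]$ have finite order. Let $j_1,j_2\ge0$ be the orders of vanishing at $t_1,t_2$. Then*
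$$K=\frac I{\sqrt\beta}+\frac1{12}\Big(\frac{j_2}{j_2+2}-\frac{j_1}{j_1+2}\Big)\log\frac1\beta+O(1).$$

If $F$ is real analytic, the condition on zeros in part 3 holds unless $\ddot s\equiv0$.

*Proof.* Fix $D$. By (4), compactness and Taylor's theorem, every subinterval of length at most a small multiple of $\beta^{2/(D+3)}$ is a cell of degree $D$. Proposition 3.1, with $D$ large, gives part 1.

We prove parts 2 and 3 together. Enlarge $[t_1,t_2]$ slightly without adding zeros. Let $\rho(t)$ be the distance to the zeros, capped at a small positive constant. Near a zero $z$ of order $j$ we have $\ddot s=(t-z)^jq(t)$, with $q$ smooth and $q(z)\ne0$. Thus $\Gamma$ extends smoothly across $z$. Away from the zeros,
$$\|s^{(2+i)}\|_t+|\kappa^{(i)}|=O(\kappa/\rho^i),\qquad i=1,2.$$

Surround each zero by a *zone* of radius $A\beta^{1/(j+2)}$. By fixing $A$ large and then taking $\beta$ small, we make $\sqrt{\beta/\kappa}\,/\rho$ as small as we wish outside the zones.

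Consider an untruncated step $U=[t,t+\Delta]$ that starts outside the zones. For $0\le x\le\rho(t)/2$, the predictor satisfies
$$s(t+x)-\sigma(x)=\frac{x^2}2\ddot s+\frac{x^3}6s^{(3)}+O\Big(\frac{\kappa x^4}{\rho^2}+\beta^2\Big),$$
where all coefficients are evaluated at $t$. By (5) and the step rule, $\Delta\asymp\sqrt{\beta/\kappa}$.

Differentiating $\kappa^2$ gives $F''[\ddot s,s^{(3)}]/\kappa^2=\dot\kappa/\kappa-\Gamma/2$. Now take the squared norm of the predictor error at $s(t+\Delta)$. The change of metric contributes a relative term $\Delta\Gamma$. Since $\beta=O(\Delta^2)$, (5) yields
$$\beta^2=\frac{\Delta^4\kappa^2}4\Big(1+\frac{2\Delta}3\Big(\frac{\dot\kappa}\kappa+\Gamma\Big)+O\Big(\frac{\Delta^2}{\rho^2}\Big)\Big).$$
On the other hand,
$$I(U)=\Delta\sqrt{\frac\kappa2}\Big(1+\frac{\Delta\dot\kappa}{4\kappa}+O\Big(\frac{\Delta^2}{\rho^2}\Big)\Big).$$
Dividing the second relation by the fourth root of the first, we obtain
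$$1=\frac{I(U)}{\sqrt\beta}+\int_U\Big(\frac\Gamma6-\frac{\dot\kappa}{12\kappa}\Big)dt+O\Big(\frac{\Delta^2}{\rho^2}\Big).\tag{14}$$

For part 2, let $\Theta(t)$ be the sum of the first two terms on the right of (14), taken over $[t_1,t]$. For small $\beta$, $\Theta$ is strictly increasing. Let the last step run untruncated, and let $t^k$ be the parameter after $k$ steps. There are $O(\beta^{-1/2})$ steps, each with remainder $O(\beta)$. Hence $\Theta(t^k)=k+O(\sqrt\beta)$. Since $t^{K-1}<t_2\le t^K$, formula (3) follows.

For part 3, the remainders in (14) sum to $O(\sqrt\beta\int\kappa^{-1/2}\rho^{-2}dt)$. The integral is over points at distance at least $\frac A2\beta^{1/(j+2)}$ from each zero, so this sum is $O(1)$.

An untruncated step that starts in a zone has length $\asymp\beta^{1/(j+2)}$. The lower bound holds because $\kappa=O(\beta^{j/(j+2)})$ near the zone. For the upper bound, take a large constant $A'$. The second difference of $s$ on $z+\beta^{1/(j+2)}[A',3A']$ has size $\asymp A'^{\,j+2}\beta$. By (5), no step can contain this interval.

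Thus $O(1)$ steps start in each zone, and they contribute $O(1)$ to $I/\sqrt\beta$. At each end of such a group of steps, other than $t_1$ or $t_2$,
$$\log\kappa=-\frac j{j+2}\log\frac1\beta+O(1).$$
A truncated last step outside the zones also contributes $O(1)$. Sum (14) over the remaining steps. The logarithms cancel across interior zeros, and those at $t_1$ and $t_2$ give the stated term. ∎

The following example shows that a uniform estimate needs a hypothesis beyond self-concordance.

**Proposition 5.2** *There is a family of smooth $4$-normal barriers on $\mathbf R^2_{++}$, with fixed problem data and $[t_1,t_2]=[1,2]$, on which $I$ is bounded and $\sqrt\beta K-I$ does not tend to zero uniformly.*

*Proof.* For $\omega\ge1$, put
$$F_\omega(s)=-2\log s_1-2\log s_2+\varepsilon\omega^{-3}\sin\big(\omega\log(s_2/s_1)\big).$$
The unperturbed barrier satisfies (4) with $\sqrt2$ in place of $2$. In its local norm, the second and third derivatives of the perturbation are $O(\varepsilon)$, uniformly in $\omega$. So $F_\omega$ is $4$-normal for a fixed small $\varepsilon>0$.

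Take $c=(1,0)$, $d=(0,2)$ and $\mathbf L=\{0\}\times\mathbf R$. Then $s(t)=(t,y(t))$, where
$$y=1-\frac{\varepsilon}{2\omega^2}\cos\big(\omega\log(y/t)\big).$$
On $[1,2]$, differentiation gives $\dot y=O(1/\omega)$ and $\ddot y=\frac\varepsilon{2t^2}\cos(\omega\log t)+O(1/\omega)$. Hence $I$ tends to a positive limit as $\omega\to\infty$. However, the tangent at $s(1)$ stays within $O(1/\omega)$ of the trajectory. For any fixed $\beta$, the run from $s(1)$ therefore has $K=1$ for all large $\omega$. ∎

## 6 Linear Programming

Let $\Omega^*=\mathbf R^n_{++}$ and $F=-\sum_i\log s_i$, so that $p=n$ and $\alpha=12$. In this section, products and quotients of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. A prime denotes differentiation in $\tau=\log t$.

Let $Q$ be the orthogonal projection onto $\{k/s(t):k\in\mathbf L\}$, and put
$$u=t\dot s/s=e-Qe,\qquad w=u(e-u),\qquad g=t^2\ddot s/s .$$
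Differentiating $\sum_i\dot s_ik_i/s_i^2=0$ for $k\in\mathbf L$ gives $g=2Q(u^2)$. Consequently,
$$g=-2Qw,\qquad u'=w+g,\qquad\|u'\|=\|w\|,\qquad \sum_iw_i=0.\tag{15}$$
The primal and primal-dual integrals of [12, Section 6] are
$$I=\int\|Qw\|^{1/2}d\tau,\qquad I_{PD}=\int\|w\|^{1/2}d\tau.$$
Theorem 6.3 of [12] rests on the inequality $I\le I_{PD}$. We determine how large the gap can be.

**Theorem 6.1**

1. *On every interval $[t_1,t_2]$, we have $I_{PD}\le Cn^{1/8}\Lambda^3(1+T+I)$.*
2. *Over the whole trajectory, we have $I_{PD}\le Cn^{1/4}\Lambda I$.*
3. *Neither of the exponents $1/8$ and $1/4$ can be lowered.*

The proof uses an identity that complements the Pythagorean relation of [12, Theorem 6.4].

**Lemma 6.2** *Let $\nu=\sum_iu_i$. Then $\nu'=\sum_ig_i$ and*
$$\|w\|^2=\tfrac12\|g\|^2+\tfrac16(\nu'+\nu'').$$

*Proof.* The first relation follows from (15). Differentiating $\sum_iw_i=0$ and using $u\perp g$, we find $\sum_i(1-2u_i)w_i=-\nu'$. The derivative of $(1-2u_i)w_i$ with respect to $u_i$ is $1-6w_i$. Since $w^{\mathsf T}g=-\|g\|^2/2$, a second differentiation gives
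$$-\nu''=\sum_i(1-6w_i)(w_i+g_i)=\nu'-6\|w\|^2+3\|g\|^2.\qquad∎$$

*Proof of Theorem 6.1.* (1) Take a cell from Lemma 4.4, and let $\theta\le1$ be its length in $\tau$. By (C2), $\|g\|\le C\theta^{-2}$ on it, so $|\nu'|\le C\sqrt n\,\theta^{-2}$. Lemma 6.2 gives
$$\int\|w\|^2d\tau\le C(\theta^{-3}+\sqrt n\,\theta^{-2}).$$
By Hölder's inequality, the cell contributes at most $\theta^{3/4}(\int\|w\|^2d\tau)^{1/4}\le Cn^{1/8}$ to $I_{PD}$. Now sum over the cells.

(2) Here $I$ and $I_{PD}$ are the total integrals, which are finite by [8]. For an integer $k$, let $U_k^i$ be the parameter interval $k-i\le\tau\le k+1+i$. Put $I_k=I(U_k^2)$, so that $\sum_kI_k=5I$.

Call $k$ *bad* if $G(U_k^2)>\varepsilon_0$, and *good* otherwise. By (13), there are at most $C\Lambda I$ bad indices. By part 1, their intervals $U^0_k$ contribute at most $Cn^{1/8}\Lambda^4I$ to $I_{PD}$.

Let $k$ be good. Put $G_k=G(U_k^1)\le\varepsilon_0$, and let $W_k$ be the value of $\|w\|$ at $\tau=k$. Lemma 4.3, applied to $U_k^2$, gives $\|u\|_\infty\le C$ on $U_k^1$. Since $w'=(e-2u)u'$, it follows from (15) that $\|w\|\asymp W_k$ there. Also,
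$$\int_{U_k^0}\|g\|\,d\tau\le CG_k.$$
In particular $I(U_k^0)\le C$, and part 1 gives
$$\sqrt{W_k}\le Cn^{1/8}\Lambda^3.\tag{16}$$
It remains to bound the finite sum $S=\sum_{k\text{ good}}\sqrt{W_k}$.

With $\zeta=z/t$, the relation $Qu=0$ gives
$$\frac{r_t(z)}s=Q\Big(\frac{\zeta u}{e+\zeta u}\Big)=\frac{\zeta^2}{1+\zeta}\,Q\Big(\frac w{e+\zeta u}\Big).$$
So (11) holds on $U_k^1$ with $B=CW_k$. Fix $\varepsilon>0$. If $G_k>\varepsilon^2W_k/\sqrt n$, then (12) with $\gamma=G_k$ gives $\sqrt{G_k}\le C_\varepsilon\Lambda I_k$, where $C_\varepsilon$ depends only on $\varepsilon$. Thus, in all cases,
$$n^{1/4}\sqrt{G_k}\le\varepsilon\sqrt{W_k}+C_\varepsilon n^{1/4}\Lambda I_k.\tag{17}$$

Next, put $A_+=\sum_i(u_i-1)^+$ and $A_-=\sum_i(-u_i)^+$. Both are at most $n$, because $\|u\|\le\sqrt n$. By (15), almost everywhere,
$$A_+'\le-A_++\sqrt n\|g\|,\qquad A_-'\ge A_--\sqrt n\|g\|.$$
Integrate the first inequality forward and the second backward, each from the nearest bad interval on that side, or from infinity if there is none.

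Since $\sum_iw_i=0$, at a good $k$ we have $W_k\le2\sum_i(-w_i)^+\le C(A_++A_-)$. Let $d_k\in[1,\infty]$ be the distance from $k$ to the bad indices. We obtain
$$W_k\le Cn\exp(-d_k)+C\sqrt n\sum_{j\text{ good}}\exp(-|j-k|)\,G_j .$$
Take square roots, use (16), and sum over the good indices:
$$S\le C\sum_{k\text{ good}}\min\{n^{1/8}\Lambda^3,\sqrt n\exp(-d_k/2)\}+Cn^{1/4}\sum_{j\text{ good}}\sqrt{G_j}.$$
Each bad index accounts for at most $Cn^{1/8}\Lambda^4$ in the first sum. By (17),
$$S\le Cn^{1/8}\Lambda^5I+C\varepsilon S+C_\varepsilon n^{1/4}\Lambda I.$$
Choose $\varepsilon$ so that $C\varepsilon\le1/2$. Since $\Lambda^4\le Cn^{1/8}$, part 2 follows.

(3) Let $\mathbf L=\mathbf Re$ and $d=e$. Let $c$ have $k$ entries equal to $1$ and the others equal to $0$, where $1\le k\le n/2$. Then $s(t)=ye+tc$, with
$$\frac{n-k}y+\frac k{y+t}=n.$$
This gives $1/2\le y\le1$, $-1/2\le\dot y\le0$ and $|\dot y|\le C(k/n)(1+t)^{-2}$. Differentiating twice gives $\ddot y\sum_is_i^{-2}=2\sum_i\dot s_i^2/s_i^3$. Hence
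$$\kappa\le Ckn^{-1/2}(1+t)^{-3},\qquad I((0,\infty))\le Ck^{1/2}n^{-1/4}.$$
For $t\in[1,2]$, the $k$ coordinates with $c_i=1$ satisfy $1/4\le u_i\le4/5$. Therefore $I_{PD}\ge k^{1/4}/C$ on $[1,2]$. The choice $k=\lfloor\sqrt n\rfloor$ proves the claim for the exponent $1/8$, and $k=1$ proves it for $1/4$. ∎

**Remark 6.3** One factor $\log(1/\beta)$ in Theorem 4.1 is necessary, even for linear programs. Take $n=18$, $c=d=e$ and $\mathbf L=\mathbf Rv$, where $v=(2,-1,\frac12,\dots,\frac12)$. Then $s(1)=e$. Since $\sum v_i=\sum v_i^2=\sum v_i^3=9$, at $t=1$ we have $Qe=v$, $Qw=0$ and $w\ne0$. By Lemma 6.2, $g$ is not identically zero, so its zeros have finite order. Apply Theorem 5.1(3) with $t_1=1$ and any $t_2$ at which $\kappa>0$. The error is then of exact order $\log(1/\beta)$.

## 7 Concluding discussion

For analytic barriers, the embedding curvature determines the iteration count of the algorithm of [12] with leading constant one and a uniform error. No symmetry or algebraic structure of the cone is needed. Three points remain open.

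First, we do not claim that the powers of $\alpha$ and $\Lambda$ in Theorem 4.1 are optimal. The best power of $\log(1/\beta)$ lies between one and two.

Second, for a general cone of dimension $k$ we obtain only $\alpha=O(k)$. The error is then polynomial in $k$ rather than polylogarithmic. We do not know whether every cone has a barrier with a polylogarithmic error factor.

Third, Theorem 6.1 compares $I$ with $I_{PD}$, but does not improve the condition-number bound on $I_{PD}$ from [8]. The worst ratio of the two total integrals lies between $n^{1/4}/C$ and $Cn^{1/4}\Lambda$, and we do not know whether the logarithm is needed.

## Appendix: Proof of Proposition 2.2

(1) Fix $s\in\Omega^*$ and real vectors $h,k$. By the theorem of Helton and Vinnikov [4], in the form given by Lewis, Parrilo and Ramana [7], there are real symmetric matrices $X,Y$ with
$$P(s+yh+zk)=P(s)\det(\mathrm{Id}+yX+zY).$$
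We may take $X$ diagonal, with entries $\lambda_i$. Since $P$ does not vanish in the cone, $|\lambda_i|\le|h|_s$. Differentiating twice in $z$ gives
$$F''(s+yh)[k,k]=\sum_{i,l}\frac{Y_{il}^2}{(1+y\lambda_i)(1+y\lambda_l)}.$$
Let $A_j(h)$ be the term of degree $j$ in the Taylor series of $F''(s+h)$. For real $h$, its operator norm with respect to $\|\cdot\|_s$ is therefore at most $(j+1)|h|_s^j$. For complex $h$, homogeneity gives
$$A_j(h)=\frac{2^j}{2\pi}\int_0^{2\pi}\exp(-\mathrm ij\theta)\,A_j\big(\mathrm{Re}(\exp(\mathrm i\theta)h)\big)\,d\theta.$$
So the norm is at most $(j+1)(2|h|_s)^j$. For $|h|_s<1/12$ the series converges, and the norms of the terms with $j\ge1$ sum to at most $(6/5)^2-1<1/2$.

For (2) and (3) we use the following criterion. Suppose that, for every $s$, the function $F(s+h)-F(s)-F'(s)h$ is holomorphic and bounded by $C$ on the complex ball $\|h\|_s<1/C$. Then $F$ is $O(p)$-analytic.

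To see this, note that Cauchy's estimates give the inequality of Definition 2.1 on a smaller $\|\cdot\|_s$-ball of absolute radius. Moreover, $\|k\|_s\le-F'(s)k$ for $k\in\mathrm{cl}\,\Omega^*$ [10, Section 2.3]. For real $h$ with $|h|_s\le1$, this gives
$$2\|h\|_s\le\|s+h\|_s+\|s-h\|_s\le2p.$$
Hence $\|h\|_s\le\sqrt2\,p|h|_s$ for all complex $h$, which proves the criterion.

(2) The universal barrier is $k$-normal [2, Section 2.1]. Let $X$ have density proportional to $\exp(-\langle s,x\rangle)$ on $\Omega$. Its covariance is $F''(s)$. With $Z=\langle h,X-\mathbb EX\rangle$, we have
$$F(s+h)-F(s)-F'(s)h=\log\mathbb E\exp(-Z).$$
The real and imaginary parts of $Z$ are centered log-concave variables of variance at most $\|h\|_s^2$. Such variables have uniformly exponential tails on the scale of their standard deviation [1]. Therefore $\mathbb E\exp|Z|\le3/2$ for $\|h\|_s<1/C$. Then $|\mathbb E\exp(-Z)-1|\le1/2$, and the criterion applies.

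(3) This is the standard $3$-normal barrier of the exponential cone. Put $f=y\log(z/y)-x$ and $b=h_z/z-h_y/y$. Then
$$\|h\|_s^2=\frac{|f'h|^2}{f^2}+\frac yf|b|^2+\frac{|h_y|^2}{y^2}+\frac{|h_z|^2}{z^2}.$$
With $q=b/(1+h_y/y)$, direct calculation gives
$$f(s+h)-f(s)-f'(s)h=(y+h_y)(\log(1+q)-q).$$
For small $\|h\|_s$, this is $O(y|b|^2)=O(f\|h\|_s^2)$. Thus each of $f$, $y$ and $z$ changes by a factor $1+O(\|h\|_s)$, and the criterion applies.

(4) On a product cone, the order norm is the maximum of the order norms of the blocks, and the Hessian is block diagonal. ∎
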